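# Lower Bounds for the Undecided State Dynamics with Cyclically Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berenbrink, Biermeier and Hahn studied the Undecided State Dynamics with two opinions, where agents holding the preferred opinion resist the other one with probability $p$. For constant $p$ and linear supports, they showed that a single threshold determines the winner and that $O(n\log^2 n)$ interactions suffice. We show that neither conclusion extends to three opinions. In our example the preferences form a cycle, and each pair of opinions interacts exactly as in their model.

For $p=1$, there are configurations with linear supports and a 99% majority from which consensus takes $\Omega(n^2)$ interactions with probability at least $0.9$. This is tight up to a logarithmic factor. The winner can also remain random throughout a window of width $n/(\log n)^{1+o(1)}$. For every constant $\gamma>1$ and almost all configurations with at most $n/2$ undecided agents, consensus takes between $n\log^\gamma n$ and $n^{1+1/\gamma}$ interactions with high probability. These results follow from a description of the winner. For fixed positive initial shares that are not all equal, it rotates through the three opinions as $\log^* n$ grows. For the same shares and constant $p<1$, we show that there are infinitely many phase transitions in $p$.

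## 1 Introduction

We study consensus among $n$ anonymous agents that interact in uniformly random pairs. In the *undecided state dynamics* (USD), an agent gives up its opinion when it meets a different one, and an agent without an opinion copies the next one it sees. For a constant number of opinions, this rule reaches consensus in $O(n\log n)$ interactions.

Berenbrink, Biermeier and Hahn [4] added a preference to the two-opinion process. An agent with the preferred Opinion 1 that meets Opinion 2 keeps its opinion with probability $p\in(0,1]$, the *stubbornness*. They consider constant $p$, linear supports $x_1\le x_2$ and at most $n/2$ undecided agents. They prove that consensus takes $O(n\log^2 n)$ interactions, and that the sign of the *weighted bias* $x_1-(1-p)x_2$ decides the winner outside a window of width $O(\sqrt{n\log n})$. They ask how to generalize the model and its phase transition to more opinions.

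We give an example that limits any such generalization which allows preferences between pairs of opinions. There are three opinions, indexed modulo 3, and Opinion $i+1$ is preferred to Opinion $i$. Removing any one opinion leaves the process of [4]. For $p=1$, the example is a four-state protocol with a deterministic transition function.

**Our Contribution.** For $p=1$ we determine the winner and the order of the convergence time. We assume that the initial shares are bounded away from zero and from the uniform vector, and that at most half of the agents are undecided. The shares define a sequence with
$$L_{m+1}=(1+o(1))\,e^{L_m}/L_m^2 .$$
If $L_m\ll n\ll L_{m+1}$, then with probability $1-o(1)$ Opinion $m \bmod 3$ wins after $\Theta(nL_m)$ interactions.

We derive two lower bounds on the time and one on the critical window. We also treat constant $p$ close to one. The table compares the results for linear supports; Section 2.1 has the exact statements.

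| | Two opinions [4] | Three cyclic opinions |
|---|---|---|
| Worst-case time | $O(n\log^2 n)$ | $\Omega(n^2)$ and $O(n^2\log n)$, for $p=1$ |
| Time from almost all configurations | $O(n\log n)$ | $n(\log n)^{\omega(1)}$ and $n^{1+o(1)}$, for $p=1$ |
| Width of the critical window | $O(\sqrt{n\log n})$ | at least $n/(\log n)^{1+o(1)}$, for $p=1$ |
| Winner for fixed shares | independent of $n$, off the threshold | changes infinitely often with $n$, for $p=1$ |
| Phase transitions in $p$ | one | infinitely many |

### 1.1 Related Work

**Undecided State Dynamics.** Angluin, Aspnes and Eisenstat [2] proved the $O(n\log n)$ bound for two opinions. Condon et al. [5] showed that a bias of order $\sqrt{n\log n}$ lets the majority win. For $k=O(\sqrt n/\log^2 n)$ opinions, Amir et al. [1] proved a bound of $O(kn\log n)$, and El-Hayek, Elsässer and Schmid [8] gave an almost matching lower bound. Cooper et al. [6] obtained $\tilde O(\min\{kn,n^{3/2}\})$ for every $k$. Thus three stubborn opinions can be polynomially slower than any number of ordinary ones.

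**Other Opinion Dynamics.** Czyzowicz et al. [7] analyzed the rock-paper-scissors protocol, which has cyclic preferences but no undecided state. There, each opinion wins with probability $1/3\pm o(1)$ if all supports are large enough. In our process the winner is usually determined with high probability, but it depends on $n$.

The mean-field limit of our process is the competition model of May and Leonard [12] with coefficients $2$ and $2-p$. In the familiar cycling regime of that model, one coefficient is below one and the periods of dominance grow geometrically. May and Leonard pointed out that a finite population must stop cycling. Barendregt and Thomas [3] determined stationary distributions of stochastic versions and studied the extinctions numerically.

The value $p=1$ lies on the boundary of the cycling regime, where the saddles become saddle-nodes. Saddle-nodes are known to produce extremely fast growth of sojourn times (see, e.g., Kleptsyn [10]), and we claim no novelty for that mechanism. Our results concern the finite population, for which we know of no earlier analysis at this boundary.

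**Biased Opinions.** The closest work is [4], which also surveys other biased dynamics. Its Appendix B.2 observes that $p=1$ is slow when the preferred opinion starts with a single agent, and gives an $O(n^2\log^2 n)$ upper bound for that start. With three opinions, the process creates such a situation by itself from linear supports.

We adapt the ratio potential of [4]. We also use the standard replicator form of the mean-field equation and its product potential [9], Pólya urn martingales, and the fluid-limit method of Kurtz [11].

## 2 Problem Definition & Main Result

Each agent has a state in $\mathbb Z_3\cup\{\bot\}$, where $\bot$ means undecided. Opinion indices are always read modulo 3. An interaction draws an initiator and a responder independently and uniformly at random, and only the initiator is updated.

A *configuration* is a vector $\mathbf x=(x_0,x_1,x_2,u)$ of state counts. Its *shares* are $a_i=x_i/(n-u)$. We write $T$ for the number of interactions until all agents hold the same opinion, which then *wins*. An event holds *w.h.p.* if its probability is $1-n^{-\Omega(1)}$. We write $\ln^{(k)}$ for the $k$-fold logarithm and $|v|$ for the $\ell_1$-norm.

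For $\varepsilon\in(0,1)$, let $K_\varepsilon$ be the set of share vectors with $a_{\min}\ge\varepsilon$ and $a_{\max}-a_{\min}\ge\varepsilon$. A configuration is *$\varepsilon$-admissible* if $u\le n/2$ and its shares lie in $K_\varepsilon$. Hidden constants may depend on $\varepsilon$, and $n$ is assumed to be sufficiently large.

**Undecided State Dynamics with Cyclically Stubborn Agents.** Put $q=1-p$. An initiator in state $s$ that meets a responder in state $s'$ is updated by
$$
(s,s')\mapsto\begin{cases}
\bot & \text{if } s=i,\ s'=i+1,\\
\bot \text{ with probability } q,\text{ else } s& \text{if } s=i,\ s'=i-1,\\
s' & \text{if } s=\bot,\\
s & \text{otherwise.}
\end{cases}
$$

Our results refer to the mean-field equation for $p=1$. Given positive initial shares $a(0)$ that are not all equal, let
$$z_i'=-a_{i+1}z_i,\qquad a=z/|z|,\qquad z(0)=a(0).\tag{1}$$
Opinion $i$ *leads* if $a_i\ge a_{i-1}$ and $a_i>a_{i+1}$. Exactly one opinion leads at each time, and we call the next opinion its *challenger*.

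Lemma 5 shows that the lead always passes to the challenger. If Opinion $j\in\{0,1,2\}$ leads initially, we denote the times of these changes by $t_{j+1}<t_{j+2}<\cdots$. Thus Opinion $m$ takes the lead at time $t_m$. We define
$$L_m=t_m-t_{m-1}\qquad(m\ge4).$$
This sequence depends only on the initial shares.

### 2.1 Results

**Theorem 1.** *Let $p=1$ and fix $\varepsilon\in(0,1)$. As $m\to\infty$, uniformly on $K_\varepsilon$, we have $L_m\to\infty$ and $L_{m+1}=(1+o(1))e^{L_m}/L_m^2$.*

*Start from an $\varepsilon$-admissible configuration, and let $m$ satisfy $L_m\le n<L_{m+1}$. Then $m=\log^* n+O(1)$. With probability*
$$1-O\!\left(\frac{L_m}{n}+\frac{n}{L_{m+1}}+n^{-1/4}\right),$$
*Opinion $m\bmod 3$ wins and $T=\Theta(nL_m)$.*

For example, from $(0.2n,\,0.7n,\,0.1n,\,0)$ each of the three opinions wins w.h.p. along an infinite sequence of population sizes. So no function of the initial shares can take the role of the weighted bias.

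The next theorem concerns the worst case, in which $L_m$ has order $n$.

**Theorem 2.** *Let $p=1$.*

1. *There is a constant $c>0$ such that for every large $n$ there is a configuration $\mathbf x^*$ with the following property. Every configuration $\mathbf x$ with*
$$|\mathbf x-\mathbf x^*|\le \frac{cn}{\ln n\,(\ln\ln n)^2}$$
*has $x_1\ge0.99n$ and $x_0,x_2\ge cn$. From $\mathbf x$ we have $\Pr[T\ge cn^2]\ge0.9$, and two different opinions each win with probability at least $c$.*
2. *From every configuration with $u<n$, we have $T=O(n^2\log n)$ w.h.p.*

The bound $O(n\log^2 n)$ also fails for almost all configurations, and so does every bound of the form $n\operatorname{polylog} n$.

**Theorem 3.** *Let $p=1$, and fix an integer $k\ge1$ and a constant $\gamma>1$. For all but an $o(1)$ fraction of the configurations $(x_0,x_1,x_2,u)$ with $u\le n/2$, it holds with probability at least $1-n^{-1/5}$ that*
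$$\gamma\,\ln^{(k+1)}n\ \le\ \ln^{(k)}(T/n)\ \le\ \gamma^{-1}\ln^{(k)}n .$$

For $k=1$, this places $T/n$ between $(\ln n)^\gamma$ and $n^{1/\gamma}$. For $k=2$, it places $T/n$ between $\exp((\ln\ln n)^\gamma)$ and $\exp((\ln n)^{1/\gamma})$. The typical parallel time therefore stays strictly between $\ln n$ and $n$ after any fixed number of logarithms, as a fractional iterate of the logarithm does.

The last theorem treats constant $p<1$. Here $1/(1-p)$ takes the place of $n$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is an $m_1$ with the following property. Fix $a(0)\in K_\varepsilon$, $m\ge m_1$ and a constant $p$ with*
$$\frac{1+\varepsilon}{L_{m+1}}\le 1-p\le\frac{1-\varepsilon}{L_m}.$$
*Suppose that $u\le n/2$ and that the initial shares tend to $a(0)$ as $n\to\infty$. Then w.h.p. Opinion $m\bmod3$ wins within $O(n\log n)$ interactions. The hidden constant may depend on $p$ and $a(0)$.*

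Hence the winner changes infinitely often as $p$ increases to one.

**Main Idea of the Analysis.** Let $p=1$. An opinion with share about $1/L$ needs time about $L$ to overtake the leader. Meanwhile, the leader reduces the third opinion to a share of roughly $e^{-L}$. That opinion is the next challenger, so the waiting times form a tower of exponentials. The rotation ends when a challenger falls below one agent.

The difficulty is that each change of lead amplifies earlier errors, while the decisive opinion may have only a few agents. We show that errors grow at a rate proportional to $1-a_{\max}$, whose integral up to $t_m$ is only $O(\log L_m)$. Their total amplification is therefore polynomial in $L_m$. The fluctuations of the small opinion are kept in a separate martingale, whose variance we bound without losing logarithmic factors.

**Outline of the paper.** Section 3 analyzes Equation (1). Section 4 proves Theorem 1, Section 5 derives Theorems 2 and 3, and Section 6 proves Theorem 4. Section 7 concludes. Appendix A lists standard tools. Appendix B bounds the number of undecided agents and proves the upper bound in Theorem 2.

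## 3 The Sequence of Leaders

In this section we estimate the numbers $L_m$ and show that Equation (1) is stable under small perturbations. With $\varphi=a_0a_1+a_1a_2+a_2a_0$, we have
$$(\ln|z|)'=-\varphi,\qquad a_i'=a_i(\varphi-a_{i+1}).$$

While Opinion $i$ leads, we use the ratios $\rho=a_{i+1}/a_i$ and $\sigma=a_{i-1}/a_i$, and the time $\theta$ given by $d\theta=a_i\,dt$. Then
$$\frac{d\ln\rho}{d\theta}=\rho-\sigma,\qquad \frac{d\ln\sigma}{d\theta}=\rho-1,\qquad dt=(1+\rho+\sigma)\,d\theta.\tag{2}$$

A *reign* is the interval between two consecutive changes of lead. It starts with $\sigma=1$ and $\rho=1/R$ for some parameter $R>1$. Let $L(R)$ be its length in the time $t$, and let $F(R)$ be the parameter of the next reign. We write $R_m$ for the parameter of the reign $[t_{m-1},t_m]$. Thus $L_m=L(R_m)$, $R_{m+1}=F(R_m)$, and
$$a_{m-1}(t_m)=a_m(t_m)=\frac{R_{m+1}}{2R_{m+1}+1},\qquad a_{m+1}(t_m)=\frac1{2R_{m+1}+1}.\tag{3}$$

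**Lemma 5.** *The lead always passes to the challenger after finite time. The function $F$ is $C^1$ on $(1,\infty)$, and $F(R)>R$. The parameter $R_4$ is a $C^1$ function of $a(0)$ wherever the largest share is unique. On $K_\varepsilon$, the time $t_3$ is bounded, $R_4$ lies in a compact interval $[R_-,R_+]\subset(1,\infty)$, and $R_m\to\infty$ uniformly.*

*Proof.* While Opinion $i$ leads, we have $\rho<1$, so $\sigma$ strictly decreases. Hence the derivative $1-\sigma$ of $\ln(\rho/\sigma)$ becomes positive and keeps increasing. If the lead never changed, we would have $\rho\ge2\sigma$ from some time on. Then $d\ln\rho/d\theta\ge\rho/2$, which forces $\rho$ to reach 1.

So the lead ends with $\rho=1>\sigma$, and then Opinion $i+1$ leads. The crossing is transversal because $d\rho/d\theta=1-\sigma>0$. The implicit function theorem gives both differentiability claims.

The product $a_0a_1a_2$ has logarithmic derivative $3\varphi-1$, which is negative away from the uniform equilibrium. At the start of a reign the product equals $R^2/(2R+1)^3$, which is decreasing in $R>1$. This gives $F(R)>R$. It also gives $R_4\ge R_->1$ on $K_\varepsilon$, where the product is bounded away from $1/27$.

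The first three crossings persist under small changes of $a(0)$, so $t_3$ is bounded on the compact set $K_\varepsilon$. Since $a_i(t)\ge\varepsilon e^{-t}$, the parameter $R_4$ is bounded as well. Finally, $F(R)-R$ has a positive minimum on each compact subset of $(1,\infty)$. Hence $R_m\to\infty$ uniformly. ∎

Next we estimate a single reign. Let $g(R)=d\ln F(R)/d\ln R$.

**Lemma 6.** *We have $g(R)>0$ for all $R>1$. As $R\to\infty$:*

1. *$L(R)=(e+o(1))R$ and $\ln F(R)=L(R)-2\ln R-3+o(1)$.*
2. *Over the reign, $\int(1-a_{\max})\,dt=\ln R+O(1)$ and $\int a_{\min}^{-1}\,dt=O(F(R))$.*
3. *$g(R)=(e+o(1))R$.*

*Proof.* Let the reign be $0\le\theta\le\theta^*$. Put $r=1/\rho$ and $J(\theta)=\int_0^\theta\sigma$. By (2), $dr/d\theta=\sigma r-1$, so $r\ge R-\theta$. For $\theta\le R/2$ this gives
$$e^{-\theta}\le\sigma\le e^{-\theta(1-2/R)},$$
and afterwards $\sigma\le e^{1-R/2}$. Therefore, for $\theta\le\min\{\theta^*,10R\}$, we have $J(\theta)=1-e^{-\theta}+O(1/R)$ and
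$$r(\theta)e^{-J(\theta)}=R-\int_0^\theta e^{-J}=R-\theta/e+O(1).$$
It follows that $\theta^*=eR+O(1)$, that $r=O(R)$ throughout the reign, and that $r\le2$ only within distance $O(1)$ of $\theta^*$.

Let $I=J(\theta^*)=1+O(1/R)$. Integrating (2) and using $F(R)=1/\sigma(\theta^*)$, we obtain
$$\int\rho\,d\theta=\ln R+I,\qquad \ln F(R)=\theta^*-\ln R-I,\qquad L(R)=\theta^*+\ln R+2I .$$
This proves Statement 1.

The first integral in Statement 2 equals $\int(\rho+\sigma)\,d\theta=\ln R+2I$. The second is at most $9\int(r+1/\sigma)\,d\theta$, and $\int r\,d\theta=O(R^2)=O(F(R))$. The function $1/\sigma$ increases to $F(R)$, and it is at most twice its derivative wherever $r\ge2$. Hence $\int\sigma^{-1}d\theta=O(F(R))$.

To compute $g$, use the coordinates $(\ln\rho,\ln\sigma)$. The vector field $f=(\rho-\sigma,\rho-1)$ has divergence $\rho$. The reign runs from $(-\ln R,0)$ to $(0,-\ln F(R))$. Let $v$ be the derivative of the solution with respect to $\ln R$. Initially $v=(-1,0)$. At the end, $v$ equals $(0,-g(R))$ plus a multiple of $f$. Liouville's formula for $\det(f,v)$ gives, for every $R>1$,
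$$\Big(1-\frac1{F(R)}\Big)g(R)=\Big(1-\frac1R\Big)\exp\Big(\int\rho\,d\theta\Big)=(R-1)\,e^{J(\theta^*)}.$$
This proves that $g>0$, as well as Statement 3. ∎

Lemmas 5 and 6 give $L_m=(e+o(1))R_m$ and
$$L_{m+1}=(1+o(1))\,e\cdot\frac{e^{L_m-3}}{R_m^2}=(1+o(1))\frac{e^{L_m}}{L_m^2},$$
uniformly on $K_\varepsilon$. This is the recurrence in Theorem 1. Sums over successive reigns are dominated by their last term. So there is an $m_0=m_0(\varepsilon)$ such that all $m\ge m_0$ satisfy $L_m\ge6$ and
$$e^{L_m/2}\le L_{m+1}\le e^{L_m},\qquad t_m\le2L_m,\tag{4}$$
$$\int_0^{t_m}(1-a_{\max})\,dt\le2\ln L_m,\qquad\int_0^{t_m}\frac{dt}{a_{\min}}=O(L_{m+1}).\tag{5}$$

We now use the first bound in (5) to control perturbations.

**Lemma 7.** *Let $a(0)\in K_\varepsilon$, $m\ge m_0$, $\tau\le t_m$ and $\eta\le L_m^{-10}/4$. Let $w_i(t)=a_i(0)\exp(-\int_0^tG_i)$, where the measurable functions $G_i$ satisfy $\big|G_i-w_{i+1}/|w|\big|\le\eta$ on $[0,\tau)$. Then for all $i$ and all $t\le\tau$,*
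$$|\ln(w_i(t)/z_i(t))|\le\eta L_m^{10}\qquad\text{and}\qquad|w(t)|\ge L_m^{-2}/2 .$$

*Proof.* Let $\Delta=\max_i|\ln(w_i/z_i)|$. While $\Delta\le1/2$, the share $w_i/|w|$ differs from $a_i$ by at most $(e^{2\Delta}-1)a_i\le4\Delta a_i$. The three differences sum to zero, so each of them is at most $4\Delta(1-a_{\max})$ in absolute value. Therefore
$$\Delta(t)\le\eta t_m+4\int_0^t(1-a_{\max})\,\Delta .$$
Grönwall's inequality, (4) and (5) give $\Delta\le2\eta L_m^9\le\eta L_m^{10}\le1/4$. By continuity, $\Delta$ never reaches $1/2$. For the second claim, $\varphi\le1-a_{\max}$ and (5) imply $|z|\ge L_m^{-2}$. ∎

## 4 Cases in which the Agents are Fully Stubborn

In this section we prove Theorem 1. We first set up martingales that are valid for every $p$. We then follow the process up to a change of lead (Lemma 10) and analyze the last reign (Lemma 11).

Let $X_i$ and $U$ be the current counts, and put $S=n-U$ and $A_i=X_i/S$. We let interactions occur in continuous time at rate $n^2/S$. This does not change the sequence of configurations. Then $X_i$ increases at rate $bX_i$ and decreases at rate $G_iX_i$, where
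$$b=U/S,\qquad G_i=A_{i+1}+qA_{i-1}.$$

Lemma 13 in Appendix B.1 shows that, if $u\le n/2$, the following holds with probability $1-e^{-\Omega(n)}$. We have $S\ge n/3$ until time $n^2$, and each time $t\in[1,n^2]$ corresponds to $\Theta(nt)$ interactions. All times that we need are $O(n)$.

We therefore stop all processes when $S<n/3$, and Lemmas 8–11 do not count such a stop as a failure. Its probability is subtracted once, in the proofs of the theorems. Before the stop we have $b+G_i\le3$.

Let $B(t)=\int_0^tb$ and $D_i(t)=\int_0^tG_i$. The transition rates give three identities.

First, put $\bar X_i=X_i(0)e^{B-D_i}$. If $X_i(0)>0$, then $M_i=X_i/\bar X_i$ is a martingale with $M_i(0)=1$. Its predictable quadratic variation satisfies
$$d\langle M_i\rangle=(b+G_i)\,\frac{M_i}{\bar X_i}\,dt.\tag{6}$$

Second, put $W_i=X_ie^{-B}/S(0)$, so that $A=W/|W|$. Then
$$W_i(t)=A_i(0)-\int_0^tG_iW_i+N_i(t),\qquad\langle N_i\rangle_t=O(t/n).\tag{7}$$
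Here $N_i$ is a martingale that makes jumps of size $O(1/n)$ at rate $O(n)$.

Third, let $j\ne i$ and $X_i\ge3$. The ratio $\Psi=X_j/(X_i-1)$ has drift
$$\Psi\cdot\Big(\frac{X_i}{X_i-2}\,G_i-G_j\Big).\tag{8}$$
Indeed, the increases of $X_j$ and $X_i$ contribute $b\Psi$ and $-b\Psi$, which cancel.

**Lemma 8.** *Let $\delta>0$ be a constant and $X_i(0)\ge\delta n$. Let $\Psi$ be a ratio as in (8), or the sum of both ratios with denominator $X_i-1$. Suppose that before a stopping time $\tau$ we have $X_i\ge\delta n$ and the drift of $\Psi$ is at most $-\delta\Psi$. Put $t^\circ=(2/\delta)\ln n$. Then, with probability $1-O(\log n/n)$,*
$$\Psi(t)+\delta\int_0^t\Psi\le\Psi(0)+\delta\quad\text{for all }t\le\tau,\qquad\Psi(t)=0\quad\text{for all }t\in[t^\circ,\tau].$$

*Proof.* The process $e^{\delta t}\Psi(t)$, stopped at $\tau$, is a supermartingale with initial value $O(1)$. A positive value of $\Psi$ is at least $1/n$. Hence $\Pr[\tau\ge t^\circ,\ \Psi(t^\circ)>0]=O(1/n)$. Once $\Psi$ is zero, it stays zero.

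The martingale part of $\Psi$ makes jumps of size $O(1/n)$ at rate $O(n)$. By Doob's inequality, it exceeds $\delta$ by time $\min\{\tau,t^\circ\}$ with probability $O(\log n/n)$. ∎

When only one opinion remains, $U$ decreases at rate $U$. Consensus then follows within time $2\ln n$ with probability at least $1-1/n$.

For the rest of this section let $p=1$, so that $G_i=A_{i+1}$.

**Lemma 9.** *If $X_{i+1}(0)=0$ and $X_i(0)\ge n/30$, then Opinion $i$ wins within time $O(\log n)$ with probability $1-O(\log n/n)$.*

*Proof.* We have $G_i=0$, so $X_i$ never decreases and $G_{i-1}=A_i\ge1/30$. Apply Lemma 8 to $X_{i-1}/(X_i-1)$ with $\delta=1/30$. ∎

The next lemma needs no lower bound on the share of the challenger at time $t_m$. That share may be far below $1/n$.

**Lemma 10.** *Start from an $\varepsilon$-admissible configuration, and let $m\ge m_0$ satisfy $L_m\le\ln^2n$. There is a random variable $M\ge0$ with $\mathbb E[M]=1$ and $\operatorname{Var}[M]=O(L_{m+1}/n)$ such that, with probability $1-O(n^{-1/4})$,*
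$$|A(t_m)-a(t_m)|=o(1)\qquad\text{and}\qquad X_{m+1}(t_m)=\Theta(n/L_{m+1})\cdot M .$$

*Proof.* Let $w_i=A_i(0)e^{-D_i}$. Solving the linear equation (7) gives
$$W_i(t)-w_i(t)=N_i(t)-\int_0^tN_i(s)\,G_i(s)\,e^{D_i(s)-D_i(t)}\,ds.$$
Hence $|W_i(t)-w_i(t)|\le2\sup_{s\le t}|N_i(s)|$.

Let $\tau$ be the minimum of $t_m$ and the first time at which $\max_i|N_i|>n^{-1/3}$ or $|w|\le L_m^{-2}/4$. Before $\tau$ we have $|W|=(1+o(1))|w|$ and
$$\big|A_i-w_i/|w|\big|=O(n^{-1/3}L_m^2)\le n^{-1/4}.$$
So Lemma 7 applies to each sample path with $\eta=n^{-1/4}$. It shows that the condition on $|w|$ never stops the process, and that $w_i=(1+o(1))z_i$ for all $i$. Consequently, before $\tau$,
$$|A-a|=o(1)\qquad\text{and}\qquad\bar X_i=S\,w_i/|W|=\Theta(n\,a_i).\tag{9}$$

By Doob's inequality, some $|N_i|$ exceeds $n^{-1/3}$ during $[0,t_m]$ with probability $O(t_mn^{-1/3})=O(n^{-1/4})$. Otherwise $\tau=t_m$, and (9) also holds at time $t_m$.

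Set $M=M_{m+1}(\tau)$. Optional stopping gives $\mathbb E[M]=1$, and the formula for $X_{m+1}(t_m)$ follows from (3) and (9). Finally, (6), (9) and (5) give
$$\operatorname{Var}[M]=\mathbb E\langle M_{m+1}\rangle_\tau\le O(1)\int_0^{t_m}\frac{\mathbb E[M_{m+1}(t\wedge\tau)]}{n\,a_{\min}(t)}\,dt=O(L_{m+1}/n).\qquad∎$$

**Lemma 11.** *Let $A_{i-1}(0),A_i(0)\in[0.49,0.51]$ and $X_{i+1}(0)=\kappa$, where $1\le\kappa\le n/\ln^{3/2}n$.*

1. *With probability $1-O(1/\kappa)$, Opinion $i+1$ wins at a time $\Theta(n/\kappa)$.*
2. *If $\kappa=O(1)$, then Opinion $i$ wins with probability $\Omega(1)$.*

*Proof.* For Statement 1, let $\tau$ be the first time at which one of the following holds:

- (a) $A_{i+1}\ge1/10$;
- (b) $M_i$ or $M_{i+1}$ lies outside $(1/2,2)$;
- (c) $A_i<1/3$ or $D_{i+1}\ge13$.

Before $\tau$ we have $X_i\ge n/9$ and
$$D_i'=A_{i+1}=A_i\cdot\frac{\kappa}{X_i(0)}\cdot e^{D_i-D_{i+1}}\cdot\frac{M_{i+1}}{M_i}\ \in\ \Big[c_1\frac\kappa ne^{D_i},\ c_2\frac\kappa ne^{D_i}\Big]$$
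for absolute constants $c_1,c_2>0$. So $e^{-D_i}$ decreases from 1 at a rate between $c_1\kappa/n$ and $c_2\kappa/n$. In particular, $\tau\le n/(c_1\kappa)$.

For $t<\min\{\tau,n/(2c_2\kappa)\}$ we get $e^{D_i}\le2$, and hence $A_{i+1}=o(1)$. Shares jump by $O(1/n)$, so (a) cannot stop the process before time $n/(2c_2\kappa)$.

We next exclude (b). By (6), $\langle M_i\rangle_\tau=O(\tau/n)=O(1/\kappa)$. Since $\int be^{-B}\le1$ and $\int_0^\tau G_{i+1}e^{D_{i+1}}\le e^{13}$, we also have
$$\langle M_{i+1}\rangle_\tau\le\frac2\kappa\int_0^\tau(b+G_{i+1})\,e^{D_{i+1}-B}\,dt\le\frac{4e^{13}}\kappa .$$
By Doob's inequality, (b) stops the process with probability $O(1/\kappa)$.

To exclude (c), consider $\Psi=X_{i-1}/(X_i-1)$. We have $\Psi(0)\le1.1$, and by (8) its drift before $\tau$ is at most $-\Psi/10$. Apply Lemma 8 with $\delta=1/10$. Its failure probability is $O(\log n/n)=O(1/\kappa)$. Up to and including time $\tau$, we obtain $\Psi\le1.2$ and
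$$D_{i+1}=\int A_{i-1}\le\int\Psi\le12,\qquad A_i\ge\frac{1-A_{i+1}}{1+\Psi}>\frac13 .$$

Thus, with probability $1-O(1/\kappa)$, the process stops through (a) at a time $\tau=\Theta(n/\kappa)$. This time exceeds $20\ln n$, so Lemma 8 also gives $X_{i-1}(\tau)=0$. Moreover $X_{i+1}(\tau)\ge n/30$. Lemma 9, applied to Opinion $i+1$, completes the proof of Statement 1.

For Statement 2, note that $X_i,X_{i-1}\ge n/7$ during the first $n/100$ interactions. While $1\le X_{i+1}\le\kappa$, each of these interactions changes $X_{i+1}$ with probability at most $\kappa/n$ and decreases it with probability at least $1/(7n)$. So the next change is a decrease and comes within $\lfloor n/(100\kappa)\rfloor$ interactions with probability at least
$$0.99\,\Big\lfloor\frac n{100\kappa}\Big\rfloor\frac1{7n}\ge\frac1{1000\kappa}.$$
With probability at least $(1000\kappa)^{-\kappa}$ this happens $\kappa$ times in a row. Then Lemma 9 applies to Opinion $i$. ∎

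We can now combine the lemmas.

*Proof of Theorem 1.* The recurrence was proved in Section 3. The values $L_j$ with $j\le m_0$ are bounded on $K_\varepsilon$. For $j\ge m_0$, (4) gives $L_{j+1}\le e^{L_j}$ and $L_{j+1}/4\ge e^{L_j/4}$. Hence $m$ is unique and $m=\log^*n+O(1)$. Also by (4), $L_m\ge\ln n$ and $L_{m-1}\le2\ln n$.

Suppose first that $L_m\le\ln^2n$, and apply Lemma 10 at time $t_m$. By Markov's inequality, with probability $1-O(n/L_{m+1}+n^{-1/4})$ we have $X_{m+1}(t_m)=0$, and the other two shares are $1/2+o(1)$. By Lemma 9, Opinion $m$ then wins w.h.p. at a time between $t_m$ and $t_m+O(\log n)$. This time is $\Theta(L_m)$.

Now suppose that $L_m>\ln^2n$, and apply Lemma 10 at time $t_{m-1}=O(\log n)$. By Chebyshev's inequality, $M\in[1/2,3/2]$ with probability $1-O(L_m/n)$. On the event of Lemma 10 we then have $\kappa=X_m(t_{m-1})=\Theta(n/L_m)$, and the assumptions of Lemma 11 hold with $i=m-1$. So with probability $1-O(L_m/n)$, Opinion $m$ wins after a further time $\Theta(L_m)$.

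In both cases, Lemma 13 converts the time into $\Theta(nL_m)$ interactions. ∎

## 5 Proof of Theorems 2 and 3

Both lower bounds depend on how $R_m$ varies with the initial shares. By the chain rule,
$$\frac{d\ln R_m}{d\ln R_4}=\prod_{j=4}^{m-1}g(R_j).\tag{10}$$
An upper bound on this product gives the wide window of Theorem 2. A lower bound shows that the exceptions in Theorem 3 are rare. Statement 2 of Theorem 2 is proved in Appendix B.2.

*Proof of Statement 1 of Theorem 2.* Consider the shares $(y,1-2y,y)$ with $0<y\le1/250$. The product of the shares decreases along (1), so $R_4^2/(2R_4+1)^3\le y^2$. Hence $R_4\to\infty$ as $y\to0$.

Let $R^\circ$ be the value of $R_4$ at $y=1/250$. There is a $y_0>0$ such that $R_4$ takes every value in $[R^\circ,F(R^\circ)]$ on the segment $y\in[y_0,1/250]$. Fix $\varepsilon$ so that this segment lies in the interior of $K_\varepsilon$. Then fix a large constant $\Lambda$.

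The images of $[R^\circ,F(R^\circ)]$ under the iterates of $F$ cover $[R^\circ,\infty)$. So for every large $n$ there are a point $a^*$ on the segment and an index $m=O(\log^*n)$ with $R_m(a^*)=n/\Lambda$. Let $\mathbf x^*$ be a rounding of $(na^*,0)$.

As long as $R_m\in[n/(2\Lambda),2n/\Lambda]$, Lemma 6 gives $R_{m-1}\le\ln n$ and $R_{m-2}\le\ln\ln n$. The other $O(\log^*n)$ factors in (10) are each $O(\ln^{(3)}n)$, so their product is $O(\ln\ln n)$. Hence (10) is $O(\ln n\,(\ln\ln n)^2)$.

By Lemma 5, $\ln R_4$ is Lipschitz near the segment. Thus, for small enough $c$, every $\mathbf x$ in the stated window is $\varepsilon$-admissible and has $R_m\in[n/(2\Lambda),2n/\Lambda]$. It therefore has $L_m\in[n/\Lambda,6n/\Lambda]$. The bounds on the supports follow from the choice of the segment.

By Theorem 1, Opinion $m$ wins after $\Omega(n^2)$ interactions with probability $1-O(1/\Lambda)-o(1)$. This is at least $0.9$ for large $\Lambda$.

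On the other hand, Lemma 10 and Markov's inequality show that $X_m(t_{m-1})=O(\Lambda)$, with the other two shares $1/2+o(1)$, has probability at least $1/2-o(1)$. Then Opinion $m-1$ wins with probability $\Omega(1)$. This follows from Statement 2 of Lemma 11, or from Lemma 9 if $X_m(t_{m-1})=0$. ∎

*Proof of Theorem 3.* Fix $\varepsilon\in(0,1)$ and write $\lambda_h=\ln^{(h)}n$. Call a vector in $K_\varepsilon$ *$h$-exceptional* if
$$\lambda_h/(2\gamma)\le\ln^{(h)}L_j\le2\gamma\lambda_h\quad\text{for some }j.$$

Suppose that the initial shares lie in $K_\varepsilon$ and are not $h$-exceptional for any $h\in\{1,k,k+1\}$. Let $L_m\le n<L_{m+1}$. The case $h=1$ gives $L_m\le\sqrt n$ and $L_{m+1}\ge n^2$. So by Theorem 1, $T/n=\Theta(L_m)$ with probability $1-O(n^{-1/4})$. The other two cases and (4) give
$$2\gamma\lambda_{k+1}<\ln^{(k+1)}L_{m+1}\le\ln^{(k)}L_m<\lambda_k/(2\gamma).$$
Since $\ln^{(k)}(T/n)=(1+o(1))\ln^{(k)}L_m$, the claimed bounds follow.

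It remains to show that $h$-exceptional vectors are rare for each fixed $h$. We have $\ln^{(h)}L_j=(e+o(1))R_{j-h}$ as $j\to\infty$. So for large $n$, an exceptional vector satisfies
$$F^{\ell}(R_4)\in[\lambda_h/(6\gamma),\ \gamma\lambda_h]\quad\text{for some }\ell\ge1,$$
where $F^\ell$ is the $\ell$-th iterate. Since $F$ is increasing, the values $R_4\in[R_-,R_+]$ that satisfy this for a given $\ell$ form an interval $I_\ell$.

On $I_\ell$, consider the product (10) for $F^\ell$. Its last factor is $(1+o(1))\ln\lambda_h$. The other factors are bounded below by a positive constant, and all but $O(1)$ of them exceed 1. The target interval has constant length on the logarithmic scale, so $I_\ell$ has length $O(1/\ln\lambda_h)=o(1)$.

Only $O(1)$ of these intervals are nonempty. To see this, fix $\ell_0$ with $F^{\ell_0}(R_-)>R_+$. If $I_\ell\neq\emptyset$, then for all $\ell'>\ell+\ell_0$,
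$$F^{\ell'}(R_-)\ge F(\lambda_h/(6\gamma))>\gamma\lambda_h.$$

Now draw a configuration with $u\le n/2$ uniformly at random. Its shares converge in distribution to the uniform distribution on the simplex. By Lemma 5, $R_4$ is continuous almost everywhere. Each of its level sets lies on a single orbit and so has area zero. Hence $R_4$ converges in distribution to a limit without atoms, and the distribution functions converge uniformly. A union of $O(1)$ intervals of length $o(1)$ therefore has probability $o(1)$.

Finally, the limiting probability that the shares lie outside $K_\varepsilon$ tends to zero as $\varepsilon\to0$. ∎

## 6 Cases in which the Agents are Partially Stubborn

In this section we prove Theorem 4. For $q>0$ the mean-field equation is
$$\zeta_i'=-(\alpha_{i+1}+q\alpha_{i-1})\,\zeta_i,\qquad\alpha=\zeta/|\zeta|,\qquad\zeta(0)=a(0).\tag{11}$$
Relative to Opinion $i$, put $r=\alpha_i/\alpha_{i+1}$, $\sigma=\alpha_{i-1}/\alpha_i$ and $d\theta=\alpha_i\,dt$. Then
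$$\frac{dr}{d\theta}=(q+p\sigma)\,r-1,\qquad\frac{d\ln\sigma}{d\theta}=\frac pr+q\sigma-1.\tag{12}$$
For $\sigma=0$, the equilibrium $r=1/q$ is the threshold of [4]. We first show that the presence of the former leader shifts this threshold by a factor of $e$.

**Lemma 12.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property. Let $0<q\le\delta$, $r(0)=R\ge1/\delta$ and $|\sigma(0)-1|\le\delta$.*

1. *If $eqR\ge1+\varepsilon/2$, then $\alpha_i\to1$.*
2. *If $eqR\le1-\varepsilon/2$, then $r$ reaches 1, and at that time $\sigma\le e^{-R/3}$.*

*Proof.* In this proof $o(1)$ refers to $\delta\to0$. With $J(\theta)=\int_0^\theta\sigma$, Equation (12) gives
$$r(\theta)\,e^{-q\theta-pJ(\theta)}=R-\int_0^\theta e^{-qs-pJ(s)}\,ds.\tag{13}$$
For $\theta\le R/2$ we have $r\ge R/2$, and so $d\ln\sigma/d\theta=-1+o(1)$. Thus $J(\theta)=1-e^{-\theta}+o(1)$ in this range, and $\sigma(R/2)\le e^{-R/3}$. Afterwards $d\ln\sigma/d\theta\le q(\sigma-1)\le0$ as long as $r\ge1$.

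In the first case, (13) gives $r(\sqrt R)\ge(e-o(1))R>1/q$. From then on, $dr/d\theta\ge qr-1>0$ and $d\ln\sigma/d\theta\le3q-1$. Hence $r\to\infty$ and $\sigma\to0$.

In the second case, suppose that $r>1$ on $[0,R^2]$. Then $J\le1+o(1)$ on this interval. Put $q^*=(1-\varepsilon/2)/(eR)\ge q$. At $\theta=R^2$, the right-hand side of (13) is at most
$$R-\frac{1-o(1)}e\int_0^{R^2}e^{-q^*s}\,ds=R-\frac{(1-o(1))R}{1-\varepsilon/2}<0,$$
which is impossible. So $r$ reaches 1. This happens after $\theta=R/2$, which gives the bound on $\sigma$. ∎

*Proof of Theorem 4.* We first show that $\alpha_m\to1$. In this part $o(1)$ refers to $m_1\to\infty$, which also forces $q\to0$.

Suppose that $L_m\le q^{-1/20}$. Lemma 7 with $w=\zeta$ and $\eta=q$ gives $|\ln(\zeta_i/z_i)|\le\sqrt q$ up to time $t_m$. By (3), relative to Opinion $m$ we then have $\sigma=1+o(1)$ and $r=(1+o(1))L_{m+1}/e$. So Statement 1 of Lemma 12 applies.

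Otherwise $L_m>q^{-1/20}$. By (4), $L_{m-1}\le2\ln(1/q)\le q^{-1/20}$, so the same estimate holds up to time $t_{m-1}$. Relative to Opinion $m-1$, Statement 2 of Lemma 12 applies with $R=(1+o(1))L_m/e\ge q^{-1/20}/3$. When Opinion $m$ draws level, its own ratios are $\sigma=1$ and $r\ge e^{R/3}\ge1/q$. Now Statement 1 applies to Opinion $m$.

We turn to the random process, with $q$ fixed and $n\to\infty$. Choose a constant time $t^*$ with $\alpha_m(t^*)>1-q/20$. The right-hand side of (11) is homogeneous of degree one in $\zeta$ and smooth on the simplex. It is therefore Lipschitz on the nonnegative orthant.

By (7), $W$ solves the integral form of (11) up to the martingales $N_i$ and an initial error $o(1)$. W.h.p. these martingales stay below $n^{-1/3}$ in absolute value until $t^*$. Grönwall's inequality then gives $|W(t^*)-\zeta(t^*)|=o(1)$, and so $A_m(t^*)\ge1-q/20$.

Restart the clock at $t^*$, and let $\tau$ be the first time with $A_m<1-q/4$. Before $\tau$ we have $G_m\le q/4$, and $G_j\ge qA_m\ge3q/4$ for the other two opinions. By (8), the ratio $\Psi=(S-X_m)/(X_m-1)$ has drift at most $-q\Psi/3$. Also $\Psi(0)\le q/18$.

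Lemma 8 with $\delta=q/10$ shows that w.h.p. $1-A_m\le\Psi<q/4$ for all $t\le\tau$. Hence $\tau$ is not reached, and $\Psi$ vanishes within time $O(\log n)$. The undecided agents disappear within a further time $2\ln n$. By Lemma 13, all of this takes $O(n\log n)$ interactions. ∎

## 7 Conclusion

The guarantees of [4] depend on there being only two opinions. With three cyclically preferred opinions and $p=1$, the worst-case time is at least quadratic, the critical window has almost linear width, and almost no configuration converges in $n\operatorname{polylog}n$ interactions. For constant $p<1$, the single phase transition becomes an infinite sequence of them. All of these effects come from the tower $(L_m)$, which is cut off at $n$ in the first case and at $1/(1-p)$ in the second.

**Open questions.** Theorem 4 leaves a small gap around each value $1-p=1/L_m$. We do not know whether each gap contains exactly one threshold. Our lower bounds are for $p=1$, and we have not treated $p=p(n)\to1$, where both cutoffs matter. It would also be interesting to know which preference relations on more than three opinions admit polylogarithmic parallel time from almost all configurations.

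## References

1. T. Amir, J. Aspnes, P. Berenbrink, F. Biermeier, C. Hahn, D. Kaaser, J. Lazarsfeld. Fast convergence of $k$-opinion undecided state dynamics in the population protocol model. PODC 2023. arXiv:2302.12508.
2. D. Angluin, J. Aspnes, D. Eisenstat. A simple population protocol for fast robust approximate majority. *Distributed Computing* 21, 2008.
3. N. W. Barendregt, P. J. Thomas. Heteroclinic cycling and extinction in May-Leonard models with demographic stochasticity. arXiv:2111.05902.
4. P. Berenbrink, F. Biermeier, C. Hahn. Undecided state dynamics with stubborn agents. arXiv:2406.07335, 2024.
5. A. Condon, M. Hajiaghayi, D. Kirkpatrick, J. Maňuch. Simplifying analyses of chemical reaction networks for approximate majority. DNA 2017.
6. C. Cooper, F. Mallmann-Trenn, T. Radzik, N. Shimizu, T. Shiraga. Undecided state dynamics with many opinions. arXiv:2603.02636, 2026.
7. J. Czyzowicz, L. Gąsieniec, A. Kosowski, E. Kranakis, P. G. Spirakis, P. Uznański. On convergence and threshold properties of discrete Lotka-Volterra population protocols. ICALP 2015. arXiv:1503.09168.
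8. A. El-Hayek, R. Elsässer, S. Schmid. An almost tight lower bound for plurality consensus with undecided state dynamics in the population protocol model. arXiv:2505.02765, 2025.
9. J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press, 1998.
10. V. Kleptsyn. An example of non-coincidence of minimal and statistical attractors. *Ergodic Theory and Dynamical Systems* 26, 2006.
11. T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. *Journal of Applied Probability* 7, 1970.
12. R. M. May, W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM Journal on Applied Mathematics* 29, 1975.

## A Auxiliary Results

We use three standard facts.

**Doob's inequality.** Let $N$ be a square-integrable martingale with $N(0)=0$, and let $\tau$ be a bounded stopping time. Then $\mathbb E[N(\tau)^2]=\mathbb E\langle N\rangle_\tau$. For every $\lambda>0$,
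$$\Pr\Big[\sup_{t\le\tau}|N(t)|\ge\lambda\Big]\le\mathbb E\langle N\rangle_\tau/\lambda^2.$$

**Grönwall's inequality.** Let $\Delta,h\ge0$ be bounded and measurable on $[0,\tau]$. If $\Delta(t)\le C+\int_0^th\Delta$ for all $t\le\tau$, then $\Delta(t)\le C\exp(\int_0^th)$ for all $t\le\tau$.

**Liouville's formula.** Let $y'=f(y)$ be a $C^1$ system in the plane, and let $v'=Df(y)\,v$. Then
$$\det\big(f(y(t)),v(t)\big)=\det\big(f(y(0)),v(0)\big)\cdot\exp\int_0^t\operatorname{div}f(y(s))\,ds .$$

## B Further Results

### B.1 Bounding the number of undecided agents

**Lemma 13.** *Let $p\in[0,1]$ and $u\le n/2$. With probability $1-e^{-\Omega(n)}$, we have $S(t)\ge n/3$ for all $t\le n^2$, and for every $t\in[1,n^2]$ the number of interactions up to time $t$ lies in $[nt/4,8nt]$.*

*Proof.* An interaction decreases $S$ with probability at most $\sum_{i\ne j}X_iX_j/n^2\le\frac23S^2/n^2$. It increases $S$ with probability $US/n^2$, which is at least $S^2/n^2$ if $S\le n/2$. So $(2/3)^S$ is a supermartingale in that range. Each excursion below $n/2$ therefore drops below $n/3$ with probability $e^{-\Omega(n)}$. A union bound covers the first $5n^3$ interactions.

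While $S\ge n/3$, interactions occur at a rate in $[n,3n]$. Their number can thus be coupled between Poisson processes of rates $n$ and $3n$. By Chernoff bounds, with probability $1-e^{-\Omega(n)}$ both processes lie in $[nj/2,4nj]$ at all integer times $1\le j\le n^2$. Rounding $t$ gives the claim. ∎

### B.2 An upper bound for all configurations

*Proof of Statement 2 of Theorem 2.* We count interactions and use four potentials in turn. Each is at most $n$, is either zero or at least $(n+2)^{-3}$, and loses at least a $1/n^2$ fraction of its value per interaction in expectation. By Markov's inequality, each vanishes within $6n^2\ln n$ interactions with probability $1-O(n^{-2})$.

While three opinions are present, we use
$$P=\frac{X_0X_1X_2}{S(S+1)(S+2)}.$$
An increase of $X_i$ has probability $UX_i/n^2$ and multiplies $P$ by $(1+1/X_i)S/(S+3)$. Summed over $i$, these events contribute zero drift. A decrease of $X_i$ has probability $X_iX_{i+1}/n^2$ and multiplies $P$ by $(1-1/X_i)(S+2)/(S-1)$. With $\Phi=\sum_iX_iX_{i+1}\le S^2/3$, the drift is
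$$\frac P{n^2}\cdot\frac{3\Phi-S(S+2)}{S-1}\le-\frac{2P}{n^2}.$$

Now suppose that exactly the Opinions $i$ and $i+1$ remain. Then $X_{i+1}$ never decreases. The second potential is $X_i\cdot\mathbf 1\{X_{i+1}=1\}$. While it is positive, its drift is
$$\frac{UX_i}{n^2}-X_i\cdot\frac U{n^2}-\frac{X_i}{n^2}=-\frac{X_i}{n^2}.$$
When it vanishes, either $X_i=0$ or $X_{i+1}\ge2$. In the latter case we use $\Psi=X_i/(X_{i+1}-1)$. The increases cancel as in (8), so its drift is $-\Psi X_{i+1}/n^2$.

Finally, when one opinion remains, $U$ has drift $-US/n^2\le-U/n^2$. ∎
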